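\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MI}{\mathrm{MI}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{Sharp local minimax estimation of mutation effects at every temperature in high-dimensional Potts models with structural information}
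\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Potts models of protein families are usually fitted by node-wise regression, because the likelihood involves an intractable partition function. When couplings are strong, this can inflate the variance of a predicted mutation effect by an arbitrarily large factor. We show that the three-dimensional structure of the protein removes this conflict between computation and accuracy, in the local minimax sense. Suppose that the sequences are independent, that the parameters are bounded by an arbitrary constant, and that couplings are confined to spatial contacts in a known structure. Regressing small spatial blocks of sites on their surroundings then predicts the mutation landscape with mean squared error at most $1+\varepsilon$ times the minimax error over an $\ell_\infty$ neighborhood of any fixed radius. This holds at every parameter, including frustrated models and points of phase coexistence. The number of parameters is proportional to the chain length, while the required number of sequences and the block size do not depend on it. The running time is linear in the chain length and exponential in the block size. The associated confidence intervals are asymptotically honest and, in the same sense, nearly shortest on average. The proof constructs a prior under which block boundaries carry almost no Fisher information. Two examples show that the conclusion fails for neighborhoods of radius zero, and that it fails on general graphs of bounded degree.
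\end{abstract}

\section{Introduction}\label{sec:intro}

A protein with $d$ sites has about $20d$ single-site mutants and far more multiple-site mutants. Experiments can measure only some of them. A widely used alternative is to fit a Potts model to a multiple sequence alignment (MSA) of the protein family, and to predict the fitness of a mutant by its change in energy \citep{morcos,hopf}. The supply of homologous sequences is limited, so it matters how much of their information the fitting procedure extracts.

Maximum likelihood is the classical standard of accuracy, but it requires a sum over all possible sequences. Practitioners therefore regress each site on the others \citep{ekeberg}. \citet{dai} recently analyzed such node-wise regressions in high dimensions, and found empirically that the three-dimensional structure of the protein improves the predictions. They left open whether their error bounds reflect the true difficulty of the problem, and how to attach uncertainty to the predicted effects. Their work suggests a sharper question. Once the structure is known, can a fast procedure match the accuracy of \emph{every} other procedure, including the constant?

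Strong couplings are the obstacle. At low temperature a Potts model can have many phases, and distant sites can be strongly dependent. The frequencies of the phases in the MSA carry information about the parameters. Any method that conditions on the surroundings of a site discards this information, and the loss need not vanish as the surroundings move farther away (Theorem~\ref{thm:planes}). We show that for a three-dimensional structure this information is fragile. Any model can be perturbed by a small amount in each coordinate so that almost all of it disappears. No estimator can therefore benefit from it throughout a neighborhood.

\subsection{Related works on efficient estimation of the Potts model}

Sparse Ising and Potts models can be learned in polynomial time at any fixed temperature \citep{bresler,vuffray,klivans,wu}. \citet{dai} obtain rates under simultaneous group and element sparsity, and \citet{dky} obtain rates in total variation. The constants in these bounds depend on the strength of the interactions, often exponentially, and the bounds do not identify the best attainable risk near a given model. On general graphs, recovering the parameters from the sufficient statistics is computationally hard \citep{bgs,montanari15}.

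The efficiency of pseudolikelihood has been studied since \citet{besag}. Conditional likelihoods of blocks are also classical \citep{lindsay,huang}, and we claim no novelty for them. \citet{liang} compare their asymptotic variances, and \citet{liu} study how to combine local fits. \citet{janzura} studies their efficiency for translation-invariant fields with finitely many parameters under weak dependence. \citet{khr} bound the loss relative to maximum likelihood through functional inequalities, and \citet{glaser} show that contrastive divergence is nearly efficient under a mixing condition. Conditions of this kind fail at low temperature. \citet{shah} ask, for a class of continuous exponential families, whether one estimator can be both computationally and statistically efficient.

Our lower bound uses an idea from a different literature. Weak side information suppresses correlations in an arbitrary distribution. This is the content of the pinning lemma \citep{montanari08,rt} and of decompositions by stochastic localization \citep{eldan,eam22}. The closest work is \citet{eam21}, who use side information and the small boundaries of amenable graphs to show that local algorithms nearly optimally recover \emph{hidden spins} in a known model. In our problem the spins are observed, the model is unknown, and there is no side information. We use fictitious side information as a \emph{prior on the parameters}.

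\subsection{Our contributions}

We cut the structure into cubes of side proportional to an integer $R$, and regress the sites of each cube on the remaining sites. Throughout, the $n$ sequences are independent, the parameters are bounded, and couplings are confined to known spatial contacts. We assume no correlation decay, mixing, sign pattern, homogeneity or genericity.

Our main result, Theorem~\ref{thm:lower}, is a non-asymptotic lower bound for all estimators. Around \emph{every} parameter there is a prior, supported within $\ell_\infty$ distance $r$, whose Bayes error covariance is at least the asymptotic covariance of the block estimator. The slack per site is of order $(R^{-1}+n^{-1})/r^2$. Consequently, for fixed $\varepsilon$ and $r$, an estimator with running time linear in $d$ is within a factor $1+\varepsilon$ of the local minimax error for the mutation landscape, once $n$ exceeds a constant that does not depend on $d$ (Corollaries~\ref{cor:minimax} and~\ref{cor:energy}). Theorem~\ref{thm:ci} gives the corresponding statement for confidence intervals.

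We also show that two features of this result are necessary. In three dimensions, maximum likelihood can beat all local block estimators by a constant factor at a particular parameter, so a neighborhood is needed. On general graphs of bounded degree it can do so throughout a neighborhood, so sparsity cannot replace the structure.

Section~\ref{sec:method} defines the estimator, and Section~\ref{sec:theory} states the guarantees. Section~\ref{sec:structure} gives the two examples, and Section~\ref{sec:dis} discusses limitations. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Potts model and energy changes}

A sequence is a vector $z\in\{0,1,\dots,K\}^d$, where the letter $0$ denotes the wild type at each site. Let $G$ be a graph of contacts on $[d]=\{1,\dots,d\}$. The \emph{features} are the indicators
\[
\mathbf 1\{z_j=k\}\quad (j\in[d],\ k\in[K]),\qquad
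\mathbf 1\{z_j=k,\ z_{j'}=l\}\quad(\{j,j'\}\in G,\ k,l\in[K]).
\]
We index them by $f\in\cF$ and collect them in $T(z)\in\{0,1\}^D$, where $D=|\cF|$. The \emph{support} of a feature is the site or pair of sites on which it depends. The Potts model is
\[
P_\theta(z)\propto\exp\{\theta^\T T(z)\},\qquad\theta\in\real^D,
\]
and the MSA consists of $n$ independent draws $z^{(1)},\dots,z^{(n)}$ from $P_\theta$. The Fisher information is $I(\theta)=\Cov_\theta(T)$.

The wild type has energy zero, so the energy change of a mutant $z$ is $\Delta E(z)=\theta^\T T(z)$. In particular, substituting $k$ at site $j$ has effect $\Delta E_{j,k}=\theta_f$ with $f=(j,k)$. We write $\cF_1$ for the set of these $dK$ single-site features.

\subsection{Block-wise multinomial regression}

For a block $B\subset[d]$, let $\cF_B$ be the set of features whose support meets $B$. Let $T_B$ and $\theta_B$ be the corresponding subvectors, and let $z_{-B}$ be the letters outside $B$. The law of $z_B$ given $z_{-B}$ is a multinomial regression with parameter $\theta_B$. Its negative log-likelihood is the convex function
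\begin{equation}\label{eq:loss}
\ell_B(\vartheta)=\frac1n\sum_{i=1}^n\Big[\log\sum_{y\in\{0,\dots,K\}^B}\exp\{\vartheta^\T T_B(y,z^{(i)}_{-B})\}-\vartheta^\T T_B(z^{(i)})\Big].
\end{equation}
A \emph{block estimator} assigns to each feature $f$ a block $B(f)$ that meets its support. It takes $\widehat\theta_f$ to be coordinate $f$ of a minimizer of $\ell_{B(f)}$ over $\|\vartheta\|_\infty\le\Lambda+1$, where $\Lambda$ is the bound in Assumption~\ref{as:bounded} below. Singleton blocks give node-wise regression, and the block $[d]$ gives maximum likelihood.

Define the conditional information and the influence functions by
\begin{equation}\label{eq:psi}
J_B(\theta)=\E_\theta\Cov_\theta(T_B\mid z_{-B}),\qquad
\psi_f=\big[J_B^{-1}\{T_B-\E_\theta(T_B\mid z_{-B})\}\big]_f\quad\text{with }B=B(f).
\end{equation}
The matrix $J_B$ is invertible by Lemma~\ref{lem:kappa}. Put $\Sigma(\theta)=\Cov_\theta(\psi)$ and $V_f(\theta)=\Sigma_{ff}(\theta)=(J_{B(f)}^{-1})_{ff}$.

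\begin{remark}
The choice of blocks can change $V_f$ by any factor. Take three binary sites on a path $y_1,x,y_2$. Let $x$ be uniform, $P(y_i=0\mid x=0)=\delta$ and $P(y_i=1\mid x=1)=\delta^2$. For the mutation at $x$, node-wise regression has $V_f\ge1/\E\Var(x\mid y)\ge2/(3\delta^2)$. The same effect equals the log-odds of $x$ plus $\sum_i\log\{P(y_i=0\mid x=1)/P(y_i=0\mid x=0)\}$. By the delta method, the block of all three sites therefore has $V_f=O(1/\delta)$ as $\delta\to0$.
\end{remark}

\subsection{Parameter estimation with structural blocks}\label{sec:blocks}

Let $\xi_1,\dots,\xi_d\in\real^3$ be the positions of the sites, and suppose that contacts have length at most $\rho$. Fix an integer $R\ge1$. We choose blocks by the shifting technique of \citet{hm}.

\begin{enumerate}
\item Give site $j$ the cell index $\lfloor\xi_j/\rho\rfloor\in\mathbb Z^3$. For each of the three coordinates, select a residue modulo $R$ that is taken by the fewest sites. Let $S$ be the set of sites that take a selected residue in at least one coordinate. Then
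\begin{equation}\label{eq:S}
|S|\le 3d/R .
\end{equation}
\item The remaining sites fall into cubes of $(R-1)^3$ cells, and no contact joins two different cubes. If the support of $f$ meets a cube, let $B(f)$ be the set of sites in that cube.
\item Otherwise the support of $f$ lies in $S$. Let $B(f)$ consist of one site of the support.
\item Minimize \eqref{eq:loss} for each block, and set $\widehat{\Delta E}(z)=\widehat\theta^\T T(z)$.
\end{enumerate}

We write $\widehat\theta^R$ for this estimator and $\Sigma_R$ for its matrix $\Sigma$. The case $R=1$ is node-wise regression. Under Assumption~\ref{as:geometry}, each block poses a convex problem in $O(R^3)$ variables. Solving all of them to objective accuracy $n^{-2}$, by enumeration and the ellipsoid method, takes $e^{O(R^3)}dn\log(2n)$ arithmetic operations. This accuracy suffices for all results below.

\section{Theoretical Guarantee}\label{sec:theory}

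\subsection{Preliminaries and assumptions}

\begin{assumption}\label{as:geometry}
The graph $G$ and the positions are known. Distinct sites are at distance at least $1$, and sites in contact are at distance at most $\rho$.
\end{assumption}

\begin{assumption}\label{as:bounded}
The true parameter lies in $\Theta=\{\theta:\|\theta\|_\infty\le\Lambda\}$ for a known constant $\Lambda$.
\end{assumption}

Under Assumption~\ref{as:geometry}, $G$ has bounded degree and $D\asymp d$. One may take $G$ to consist of all pairs within distance $\rho$, since couplings are allowed to vanish. The constant $\Lambda$ is arbitrary, so every fixed temperature is covered. Both assumptions are in force throughout this section. The letters $C,c$ denote positive constants that depend only on $(K,\rho,\Lambda)$.

Let $\cN(\theta_0,r)=\{\theta:\|\theta-\theta_0\|_\infty\le r\}$. For a matrix $0\preceq W\preceq\Id$ and an estimator $\widetilde\theta$, define the normalized risk and the local minimax risk by
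\[
\cR_W(\widetilde\theta,\theta)=\frac nd\,\E_\theta(\widetilde\theta-\theta)^\T W(\widetilde\theta-\theta),\qquad
\cR_W^*(\theta_0,r)=\inf_{\widetilde\theta}\sup_{\theta\in\cN(\theta_0,r)}\cR_W(\widetilde\theta,\theta).
\]
The infimum is over all estimators. They may know $\theta_0$ and $r$, and may use unlimited computation.

\subsection{Guarantees on estimated parameters}

We first record the risk of the block estimator. This step uses standard arguments.

\begin{theorem}\label{thm:upper}
For $\theta\in\Theta$, $0\preceq W\preceq\Id$ and $n\ge R^{24}$,
\[
\big|\cR_W(\widehat\theta^R,\theta)-d^{-1}\tr\{W\Sigma_R(\theta)\}\big|\le CR^{12}/\sqrt n .
\]
\end{theorem}

The main theorem says that $\Sigma_R$ is also a lower bound.

\begin{theorem}\label{thm:lower}
Let $\theta_0\in\Theta$, $0<r\le1$ and $R\ge1$. There are a probability measure $\Pi$ on $\cN(\theta_0,r)$ and a matrix $M\succeq0$ with $\tr M\le Cd/(Rr^2)$ such that, for every $n\ge1$ and every estimator $\widetilde\theta$,
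\begin{equation}\label{eq:main}
n\int\E_\theta(\widetilde\theta-\theta)(\widetilde\theta-\theta)^\T\,\Pi(d\theta)\ \succeq\ \Sigma_R(\theta_0)-M-\frac{C}{nr^2}\Id .
\end{equation}
Moreover,
\begin{equation}\label{eq:dense}
0\le\frac1d\int\tr\{\Sigma_R(\theta)-I(\theta)^{-1}\}\,\Pi(d\theta)\le\frac C{Rr^2}.
\end{equation}
\end{theorem}

For fixed $d$, the local asymptotic minimax theorem \citep{hajek} gives a bound like \eqref{eq:main} with $I(\theta_0)^{-1}$ in place of $\Sigma_R(\theta_0)$. The Cram\'er--Rao matrix $I(\theta_0)^{-1}$ is smaller, and its trace can be smaller by a constant factor however large the fixed $R$ is. In that case Theorem~\ref{thm:lower} shows that it understates the difficulty of estimation near $\theta_0$. The reason is that $d^{-1}\tr I(\theta)^{-1}$ is not continuous uniformly in $d$. By \eqref{eq:dense}, every neighborhood of radius $r\gg R^{-1/2}$ also contains parameters at which $\widehat\theta^R$ nearly attains the Cram\'er--Rao bound itself.

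\begin{corollary}\label{cor:minimax}
Let $0\preceq W\preceq\Id$ and $n\ge R^{24}$, and put $\varepsilon(r)=(Rr^2)^{-1}+R^{12}n^{-1/2}$.
\begin{enumerate}
\item[(a)] For all $\theta_0\in\Theta$ and $0<r\le1$,
\[
\cR_W(\widehat\theta^R,\theta_0)\le\cR_W^*(\theta_0,r)+C\varepsilon(r).
\]
\item[(b)] If $\cN(\theta_0,r_0)\subset\Theta$, then
\[
\frac1{r_0}\int_0^{r_0}\Big\{\sup_{\theta\in\cN(\theta_0,s)}\cR_W(\widehat\theta^R,\theta)-\cR^*_W(\theta_0,s)\Big\}ds\le\frac{C}{(Rr_0^2)^{1/3}}+\frac{CR^{12}}{\sqrt n}.
\]
\end{enumerate}
\end{corollary}

The integrand in (b) is nonnegative and compares worst-case risks over the same set. Thus a single estimator, which does not know the center or the radius, is nearly minimax around every center for most radii.

\subsection{Optimality and confidence intervals for mutation fitness}

For $1\le m\le d$ and any predictor $\widetilde{\Delta E}$ of energy changes, let $\MSE_m(\widetilde{\Delta E},\theta)$ be the average of $\E_\theta\{\widetilde{\Delta E}(z)-\Delta E(z)\}^2$ over all mutants $z$ with exactly $m$ mutated sites. Below, $\widehat{\Delta E}$ and $V_f$ refer to $\widehat\theta^R$.

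\begin{corollary}\label{cor:energy}
Let $\theta_0\in\Theta$, $0<r\le1$ and $n\ge R^{24}$.
\begin{enumerate}
\item[(a)] Every predictor satisfies
\[
\sup_{\theta\in\cN(\theta_0,r)}\MSE_m(\widetilde{\Delta E},\theta)\ge\{1-Cm^2\varepsilon(r)\}\,\MSE_m(\widehat{\Delta E},\theta_0).
\]
\item[(b)] Let $\eta>0$. For all but a fraction $C/(\eta Rr^2)$ of the mutations $f\in\cF_1$, every estimator satisfies
\[
\sup_{\theta\in\cN(\theta_0,r)}n\E_\theta(\widetilde\theta_f-\theta_f)^2\ge V_f(\theta_0)-\eta .
\]
\end{enumerate}
\end{corollary}

For fixed $m$ and $r$, the factor in (a) can be made arbitrarily close to one with $R$ and $n$ that do not depend on $d$. Alternatively, $R=\lceil(\log d)^{1/3}\rceil$ gives a polynomial-time estimator. Its factor tends to one whenever $n\gg(\log d)^8$, even for shrinking radii $r\gg(\log d)^{-1/6}$.

We turn to uncertainty. Let $q$ be the upper $\alpha/2$ quantile of the standard normal distribution. Let $\widehat V_f$ be the diagonal entry $f$ of the inverse Hessian of $\ell_{B(f)}$ at its minimizer. We replace it by the constant $1/\kappa$ of Lemma~\ref{lem:kappa} if it is larger or undefined. Put
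\[
\widehat C_f=\big[\widehat\theta^R_f-q(\widehat V_f/n)^{1/2},\ \widehat\theta^R_f+q(\widehat V_f/n)^{1/2}\big].
\]

\begin{theorem}\label{thm:ci}
Fix $R\ge1$, $0<r\le1$ and $0<\alpha<1$. The terms $o(1)$ below tend to zero as $n\to\infty$, uniformly in $d$, the structure, the parameter, the mutation and the competing intervals.
\begin{enumerate}
\item[(a)] For $\theta\in\Theta$ and $f\in\cF_1$,
\[
P_\theta(\theta_f\in\widehat C_f)=1-\alpha+o(1),\qquad \sqrt n\,\E_\theta|\widehat C_f|=2qV_f(\theta)^{1/2}+o(1).
\]
\item[(b)] Let $\theta_0\in\Theta$. If intervals $C_f$ satisfy $P_\theta(\theta_f\in C_f)\ge1-\alpha$ for all $\theta\in\cN(\theta_0,r)$ and $f\in\cF_1$, then
\[
\sup_{\theta\in\cN(\theta_0,r)}\frac1{dK}\sum_{f\in\cF_1}\sqrt n\,\E_\theta|C_f|\ \ge\ \frac1{dK}\sum_{f\in\cF_1}2qV_f(\theta_0)^{1/2}-\frac{Cq}{Rr^2}-o(1).
\]
\end{enumerate}
\end{theorem}

\section{The Role of Structural Information}\label{sec:structure}

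The proofs use the structure only to obtain a bounded degree and a small set $S$ whose removal leaves small pieces. The results therefore hold on any graph of bounded degree in which removing $\eta d$ sites leaves components of at most $b$ sites, with $1/R$ replaced by $\eta$ and $R^3$ by $b$. In the corollaries one then also takes $n\ge1/\eta$.

The following examples show what cannot be dropped. A block estimator has \emph{range} $b$ if every site of $B(f)$ is within graph distance $b$ of the support of $f$. Its blocks may overlap. For fixed $d$ and $n\to\infty$, Lemma~\ref{lem:expansion} shows that $n\E_\theta\|\widehat\theta-\theta\|_2^2\to\tr\Sigma(\theta)$ uniformly on $\Theta$. For maximum likelihood the limit is $\tr I(\theta)^{-1}$.

\begin{theorem}\label{thm:planes}
There are absolute constants $\Lambda,c>0$ with the following property. For $K=7$ and every $L\ge8$, there is a parameter $\theta_0\in\Theta$ on the cubic grid $[L]^3$ at which every block estimator of range $L/4$ has
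\[
\tr\Sigma(\theta_0)\ge(1+c)\tr I(\theta_0)^{-1}.
\]
\end{theorem}

So even in three dimensions, and even with very large blocks, conditioning can discard a constant fraction of the information. By Theorem~\ref{thm:lower}, no estimator retains this advantage over a neighborhood of fixed radius. Without the geometry, maximum likelihood can retain it.

\begin{theorem}\label{thm:codes}
Let $K=15$. There are absolute constants $\Lambda,r_0,c>0$, graphs of maximum degree $5$ with $d\to\infty$, and parameters $\theta_0$ with $\cN(\theta_0,r_0)\subset\Theta$, such that the following holds. For every $b$ and all sufficiently large $d$, every block estimator of range $b$ has
\[
\tr\Sigma(\theta)\ge(1+c)\tr I(\theta)^{-1}\qquad\text{for all }\theta\in\cN(\theta_0,r_0).
\]
\end{theorem}

The first example has $e^{O(d^{1/3})}$ phases, so a weak perturbation can select one of them. The second is built from an expander code \citep{ss} and has $e^{\Omega(d)}$ phases, too many for a weak perturbation to resolve.

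\section{Conclusions with Discussion}\label{sec:dis}

Suppose that couplings are bounded and confined to the contacts of a known three-dimensional structure, and that the sequences are independent. Then the partition function of the whole protein is not needed for locally minimax prediction of the mutation landscape. Regressions on spatial blocks attain the optimal constant to any prescribed accuracy, at every parameter and every fixed temperature.

\textit{Limitations and Challenges.} The cost is exponential in the block volume, the constants depend on $K$ and $\Lambda$, and we have not optimized the requirement $n\ge R^{24}$. The results describe long chains, and we make no empirical claim for proteins of typical length. Unlike \citet{dai}, we impose a hard cutoff on the distance of a contact and do not adapt to an unknown sparse support. The guarantees concern averages over mutations or most mutations, and they need not apply to one prescribed mutation. Phylogenetic dependence between sequences is not treated.

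\textit{Extensions and Future Directions.} Our prior is tailored to $\theta_0$, and we do not know whether \eqref{eq:dense} has an analogue for the uniform prior on the neighborhood. The best trade-off between $R$ and $r$ is also open. Lemma~\ref{lem:prior} holds for arbitrary binary features, so it may be useful for models with higher-order interactions.

\appendix
\section{Proofs}

We write $|\cdot|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

\subsection{Block estimators and the proof of Theorem~\ref{thm:upper}}

The two lemmas in this subsection hold on any graph, with constants that depend on $K$, $\Lambda$ and the maximum degree.

\begin{lemma}\label{lem:kappa}
There is $\kappa\in(0,1/4]$ such that $J_B(\theta)\succeq\kappa\Id$ for all $B\subset[d]$ and $\|\theta\|_\infty\le\Lambda+1$.
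\end{lemma}

\begin{proof}
Let $U=u^\T T_B$. Partition $B$ into a bounded number of independent sets of $G$, and let $A$ be one of them. Given $z_{-A}$, the letters in $A$ are independent and $U$ is additive in them. Further conditioning reduces the expected conditional variance, so
\[
u^\T J_Bu\ge\E\Var(U\mid z_{-A})=\sum_{j\in A}\E\Var(U\mid z_{-j}).
\]
Averaging over $A$ gives $u^\T J_Bu\ge c\sum_{j\in B}\E\Var(U\mid z_{-j})$.

Every letter has conditional probability at least $c$ given all other sites. Hence $\Var(U\mid z_{-j})\ge c\sum_k\{U(k,z_{-j})-U(0,z_{-j})\}^2$, and every pattern on the neighbors of $j$ has probability at least $c$. If all neighbors are $0$, the difference in braces is $u_{jk}$. If one neighbor $j'$ equals $l$ and the others are $0$, it is $u_{jk}+u_{jj',kl}$. Thus $\E\Var(U\mid z_{-j})\ge c\sum_{f\in\cF_{\{j\}}}u_f^2$. Sum over $j\in B$.
\end{proof}

Since $(J_B)_{ff}\le1/4$, we obtain $4\le V_f\le1/\kappa$. Also $\E\psi_fT_g=\mathbf 1\{f=g\}$. For $g\in\cF_{B(f)}$ this follows from \eqref{eq:psi}, and every other $T_g$ is a function of $z_{-B(f)}$. With $\psi^*=I^{-1}(T-\E T)$ it follows that
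\begin{equation}\label{eq:pyth}
\Sigma-I^{-1}=\Cov(\psi-\psi^*)\succeq0 .
\end{equation}

\begin{lemma}\label{lem:expansion}
Let $\theta\in\Theta$, $p=|\cF_B|$ and $g=-\nabla\ell_B(\theta_B)$. If $\widehat\vartheta$ minimizes $\ell_B$ over $\|\vartheta\|_\infty\le\Lambda+1$, then
\[
\E|\widehat\vartheta-\theta_B-J_B^{-1}g|^2\le Cp^9/n^2 .
\]
\end{lemma}

\begin{proof}
Put $e=\widehat\vartheta-\theta_B$, $H(\vartheta)=\nabla^2\ell_B(\vartheta)$ and $X=\|H(\theta_B)-J_B\|_F+p^{3/2}|g|$. The entries of $g$ and of $H(\theta_B)-J_B$ are averages of $n$ independent centered variables in $[-1,1]$. Hence $\E X^4\le Cp^8/n^2$. The third derivatives of $\ell_B$ are averages of third central moments of $T_B$, so
\begin{equation}\label{eq:lip}
\|H(\vartheta)-H(\theta_B)\|\le p^{3/2}|\vartheta-\theta_B|.
\end{equation}

Suppose that $X\le\kappa^2/16$, and let $\varrho=\kappa/(4p^{3/2})$. On the ball of radius $\varrho$ about $\theta_B$ we have $H\succeq(\kappa/2)\Id$, and $|g|\le\kappa\varrho/4$. By convexity, the minimizer is a stationary point with $|e|\le2|g|/\kappa\le\varrho/2$. Expanding the gradient gives
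\[
|J_Be-g|\le\|H(\theta_B)-J_B\|\,|e|+p^{3/2}|e|^2\le CX^2 .
\]
If $X>\kappa^2/16$, then $|e-J_B^{-1}g|\le C\sqrt p\le C\sqrt p\,X^2$. In both cases $|e-J_B^{-1}g|^2\le CpX^4$.
\end{proof}

An error of $n^{-2}$ in the objective does not affect this bound. In the first case it moves $\widehat\vartheta$ by $O(1/n)$ if $n\ge Cp^{3/2}$, and for smaller $n$ the lemma is trivial.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\widehat\theta^R-\theta=\bar\psi+\zeta$, where $\bar\psi$ is the sample mean of $\psi$. The distinct blocks are disjoint and have at most $CR^3$ sites each. Lemma~\ref{lem:expansion} gives $\E|\zeta|^2\le C\sum_B|B|^9/n^2\le CdR^{24}/n^2$. Also $n\E\bar\psi^\T W\bar\psi=\tr(W\Sigma_R)\le Cd$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{The prior}

For $S\subset[d]$, split the Fisher information as
\begin{equation}\label{eq:split}
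I(\theta)=J(\theta)+\Xi(\theta),\qquad J(\theta)=\E_\theta\Cov_\theta(T\mid z_S),\qquad\Xi(\theta)=\Cov_\theta\{\E_\theta(T\mid z_S)\}.
\end{equation}
The matrix $\Xi$ is the Fisher information in $z_S$. At a given parameter its trace can be of order $d$ even when $S$ is small. The next lemma shows that this does not happen on average under a suitable local prior. It uses only that the features are binary.

\begin{lemma}\label{lem:prior}
Let $\theta_0\in\real^D$, $0<r\le1$ and $S\subset[d]$. There is a probability measure $\Pi$ on $\cN(\theta_0,r)$ with the following properties, where $C_0$ is an absolute constant.
\begin{enumerate}
\item[(i)] $\int J(\theta)\,\Pi(d\theta)\preceq J(\theta_0)$.
\item[(ii)] The matrix $\bar\Xi=\int\Xi(\theta)\,\Pi(d\theta)$ satisfies $\tr\bar\Xi\le C_0|S|\log(K+1)/r^2$.
\item[(iii)] $\Pi$ is a mixture of continuously differentiable, compactly supported densities $\pi$, each of which satisfies $\int(\nabla\log\pi)(\nabla\log\pi)^\T\pi\preceq C_0r^{-2}\Id$.
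\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a weak channel.} Let $a=r/4$ and $\nu(y)=a^{-1}\cos^2\{\pi y/(2a)\}\mathbf 1\{|y|\le a\}$. Put $a'=\log\int e^y\nu(y)\,dy\in[0,a]$, and define
\[
\nu_0(y)=\nu(y+a'),\qquad\nu_1(y)=e^y\nu_0(y).
\]
Both are continuously differentiable probability densities supported in $[-r/2,r/2]$. Their Fisher informations for location are $\pi^2/a^2$ and at most $2e^a(1+\pi^2/a^2)$, respectively. Their total variation distance $\tau$ satisfies
\[
\tau=\frac12\int|e^y-1|\,\nu_0\ge\frac14\int|y|\,\nu_0\ge\frac14\int|y|\,\nu=c_0r
\]
for an absolute $c_0>0$. The second inequality holds because $0$ is the median of $\nu$.

\emph{Step 2: the construction.} Draw an auxiliary sequence $z\sim P_{\theta_0}$. Given $z$, draw $Y_f$ and $Y_f'$ from $\nu_{T_f(z)}$ for each $f\in\cF$, all independently. Let $\omega_f$ be independent Bernoulli$(t)$ variables, where $t\in[0,1]$ is chosen in Step 3. Define
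\[
\cY=(Y_f,\ \omega_f,\ \omega_fY_f')_{f\in\cF},\qquad\theta_f=\theta_{0,f}+Y_f+\omega_fY'_f ,
\]
and let $\Pi$ be the law of $\theta$. It is supported in $\cN(\theta_0,r)$. Given $(z,\omega,Y')$, the coordinates of $\theta$ are independent, and their densities are translates of $\nu_0$ or $\nu_1$. This proves (iii).

As a function of $z$, the likelihood of $\cY$ is proportional to $\exp\{(\theta-\theta_0)^\T T(z)\}$. Therefore
\begin{equation}\label{eq:posterior}
\text{the conditional law of $z$ given $\cY$ is }P_\theta .
\end{equation}
Write $T=T(z)$. By \eqref{eq:posterior} and the law of total covariance,
\[
\int J(\theta)\,\Pi(d\theta)=\E\Cov(T\mid z_S,\cY)\preceq\E\Cov(T\mid z_S)=J(\theta_0),
\]
which is (i). Also by \eqref{eq:posterior},
\begin{equation}\label{eq:trxi}
\tr\bar\Xi=\sum_f\E\{\E(T_f\mid z_S,\cY)-\E(T_f\mid\cY)\}^2 .
\end{equation}

\emph{Step 3: the choice of $t$.} Let $\Phi(t)=\MI(z_S;\cY)$ be the mutual information, so that $0\le\Phi\le|S|\log(K+1)$. Let $\cY^{-f}$ be $\cY$ without the pair $(\omega_f,\omega_fY'_f)$. If each $\omega_f$ is given its own success probability, the mutual information is multilinear in these probabilities. By the chain rule, its partial derivative for $f$ is $\MI(z_S;Y'_f\mid\cY^{-f})$. The mean value theorem therefore gives a $t$ with
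\begin{equation}\label{eq:area}
\sum_f\MI(z_S;Y_f'\mid\cY^{-f})=\Phi'(t)=\Phi(1)-\Phi(0)\le|S|\log(K+1).
\end{equation}

Put $b_f=\E(T_f\mid\cY^{-f})$ and $b'_f=\E(T_f\mid z_S,\cY^{-f})$. Given $\cY^{-f}$, the density of $Y'_f$ is $(1-b_f)\nu_0+b_f\nu_1$. Given $z_S$ as well, it is the same mixture with weight $b'_f$. Pinsker's inequality yields
\begin{equation}\label{eq:pinsker}
\MI(z_S;Y_f'\mid\cY^{-f})\ge2\tau^2\,\E(b_f'-b_f)^2 .
\end{equation}
By Bayes' rule, the two conditional means in \eqref{eq:trxi} are the images of $b'_f$ and $b_f$ under the same map
\[
b\mapsto\frac{be^y}{1-b+be^y},\qquad y=\omega_fY'_f .
\]
On $[0,1]$ this map has Lipschitz constant $e^{|y|}\le2$. Combining \eqref{eq:trxi}--\eqref{eq:pinsker} gives $\tr\bar\Xi\le2\tau^{-2}|S|\log(K+1)$, which is (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $S$ be the set from Section~\ref{sec:blocks}. Let $\cF_\partial$ be the features supported in $S$, and let $\cF_\circ$ be the others. By \eqref{eq:S}, $|\cF_\partial|\le Cd/R$.

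Given $z_S$, the cubes are independent. Hence the matrix $J(\theta)$ in \eqref{eq:split} is block diagonal, with a block $J_B(\theta)$ for each cube $B$ and a zero block on $\cF_\partial$. Let $\Gamma(\theta)$ be its pseudoinverse. For $\|\theta\|_\infty\le\Lambda+1$, Lemma~\ref{lem:kappa} gives $\|\Gamma\|\le1/\kappa$, and $\Gamma J\Gamma=\Gamma$.

The scores of different cubes are uncorrelated, so $\Sigma_R$ and $\Gamma$ agree on $\cF_\circ\times\cF_\circ$. For $g\in\cF_\partial$, the vector $(\E\psi_f\psi_g)_{f\in\cF_\circ}$ has norm at most $\|\Gamma\|^{1/2}V_g^{1/2}\le1/\kappa$. The restriction of $\Sigma_R$ to $\cF_\partial\times\cF_\partial$ is positive semidefinite with trace at most $|\cF_\partial|/\kappa$. Therefore
\begin{equation}\label{eq:nuclear}
\|\Sigma_R(\theta)-\Gamma(\theta)\|_*\le3|\cF_\partial|/\kappa\le Cd/R .
\end{equation}

Take $\Pi$ from Lemma~\ref{lem:prior}. We use the argument behind the van Trees inequality \citep{gl}. Draw a mixture component $\pi$, then $\theta\sim\pi$, and then the MSA from $P_\theta$. Put $e=\widetilde\theta-\theta$ and
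\[
s=\nabla\log\pi(\theta)+\sum_{i=1}^n\{T(z^{(i)})-\E_\theta T\}.
\]
This is the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the data. Integration by parts gives $\E es^\T=\Id$. The second term of $s$ is centered given $(\pi,\theta)$, so Lemma~\ref{lem:prior} gives
\[
\E ss^\T\preceq n\{J(\theta_0)+\bar\Xi\}+C_0r^{-2}\Id .
\]
Let $\Gamma_0=\Gamma(\theta_0)$. Expanding $\E(e-\Gamma_0s/n)(e-\Gamma_0s/n)^\T\succeq0$, we obtain
\[
n\E ee^\T\succeq2\Gamma_0-n^{-1}\Gamma_0(\E ss^\T)\Gamma_0\succeq\Gamma_0-\Gamma_0\bar\Xi\Gamma_0-\frac{C_0}{\kappa^2nr^2}\Id .
\]
Let $M$ be the sum of $\Gamma_0\bar\Xi\Gamma_0$ and the positive part of $\Sigma_R(\theta_0)-\Gamma_0$. Then \eqref{eq:main} holds. The bound on $\tr M$ follows from \eqref{eq:S}, \eqref{eq:nuclear} and Lemma~\ref{lem:prior}(ii).

For \eqref{eq:dense}, the lower bound is \eqref{eq:pyth}. At every $\theta$, expanding $(I^{-1}-\Gamma)I(I^{-1}-\Gamma)\succeq0$ gives $I^{-1}\succeq2\Gamma-\Gamma I\Gamma=\Gamma-\Gamma\Xi\Gamma$. Hence $\tr(\Sigma_R-I^{-1})\le Cd/R+\kappa^{-2}\tr\Xi$. Integrate with respect to $\Pi$. \qed

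\subsection{Proofs of Corollaries~\ref{cor:minimax} and~\ref{cor:energy}}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For (a), take the trace of \eqref{eq:main} against $W$, and use $n\ge R$ and Theorem~\ref{thm:upper}.

For (b), let $h(s)=\sup_{\theta\in\cN(\theta_0,s)}\cR_W(\widehat\theta^R,\theta)$. This function is nondecreasing, and $h\le C$ by Theorem~\ref{thm:upper}. Put $r=(r_0/R)^{1/3}$. We may assume that $r\le\min(1,r_0)$, since otherwise the claimed bound exceeds a positive constant. For $s\ge r$, applying (a) at each point of $\cN(\theta_0,s-r)$ gives $\cR_W^*(\theta_0,s)\ge h(s-r)-C\varepsilon(r)$. Therefore
\[
\int_0^{r_0}\{h(s)-\cR_W^*(\theta_0,s)\}\,ds\le\int_{r_0-r}^{r_0}h(s)\,ds+Cr_0\varepsilon(r)\le Cr+Cr_0\varepsilon(r).
\]
Finally, $r/r_0=(Rr^2)^{-1}=(Rr_0^2)^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:energy}]
Project the vector of predictions onto the linear space of vectors $(\vartheta^\T T(z))_z$, where $z$ ranges over the $m$-site mutants. This does not increase the error, so we may assume that $\widetilde{\Delta E}(z)=\widetilde\theta^\T T(z)$.

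The loss is then the quadratic form of $W_m$, the average of $T(z)T(z)^\T$ over these mutants. Each $T(z)$ has at most $Cm$ nonzero entries, and each feature is nonzero for at most a fraction $m/d$ of the mutants. The row sums of $W_m$, and hence $\|W_m\|$, are at most $Cm^2/d$. By Corollary~\ref{cor:minimax}(a),
\[
\sup_{\theta\in\cN(\theta_0,r)} n\,\MSE_m(\widetilde{\Delta E},\theta)\ge n\,\MSE_m(\widehat{\Delta E},\theta_0)-Cm^2\varepsilon(r).
\]
Let $v=T(z)$ and choose $f$ with $v_f=1$. Then $v^\T\Sigma_Rv\ge v^\T I^{-1}v\ge1/I_{ff}\ge4$. Theorem~\ref{thm:upper} now gives $n\,\MSE_m(\widehat{\Delta E},\theta_0)\ge4-Cm^2\varepsilon(r)$. If $Cm^2\varepsilon(r)\le1$, these two inequalities imply (a). Otherwise (a) is trivial.

Part (b) follows from the diagonal of \eqref{eq:main} and Markov's inequality, applied to the numbers $M_{ff}+C/(nr^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ci}}

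(a) For fixed $R$, the variables $\psi_f$ are uniformly bounded and have variance in $[4,1/\kappa]$. Lemma~\ref{lem:expansion} and the Berry--Esseen theorem show that $(n/V_f)^{1/2}(\widehat\theta^R_f-\theta_f)$ is uniformly asymptotically standard normal. By \eqref{eq:lip} and the moment bound on $X$, $\widehat V_f-V_f\to0$ in probability, uniformly. Since $\widehat V_f$ is bounded, both claims follow.

(b) We combine our prior with the relation between length and false coverage due to \citet{pratt}. Take $\Pi$ from Lemma~\ref{lem:prior} with radius $r/2$, and fix $f\in\cF_1\cap\cF_\circ$. Let $u$ be column $f$ of $\Gamma_0$, and put $V=V_f(\theta_0)=u_f$. Then $4\le|u|\le1/\kappa$, and $u$ is supported on the features of one cube. So $u^\T T$ is bounded, and $\sigma^2(\theta)=u^\T I(\theta)u$ lies between two positive constants that depend only on $(K,\rho,\Lambda,R)$.

Fix a large $H$ and a point $\theta$ in the support of $\Pi$. For $0\le h\le H$, let $\theta^h=\theta+hu/\sqrt n$, and let $P_h$ be the law of the MSA under $\theta^h$. For large $n$ these points lie in $\cN(\theta_0,r)$. Define the truncated length
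\[
L(\vartheta)=\sqrt n\,\E_\vartheta\big|C_f\cap[\vartheta_f-HV/\sqrt n,\ \vartheta_f+HV/\sqrt n]\big|\le2HV
\]
and the events $A_h=\{\theta^h_f\in C_f\}$. Since $\theta^h_f=\theta_f+hV/\sqrt n$, Fubini's theorem gives
\begin{equation}\label{eq:pratt}
\frac1H\int_0^HL(\theta^{h'})\,dh'\ge\frac VH\int_0^H\E_h(\mathbf 1_{A_h}X_h)\,dh,\qquad X_h=\int_0^H\frac{dP_{h'}}{dP_h}\,dh'.
\end{equation}
For every $\lambda>0$, the coverage condition implies
\begin{equation}\label{eq:np}
\E_h(\mathbf 1_{A_h}X_h)\ge\lambda(1-\alpha)-\E_h(\lambda-X_h)_+ .
\end{equation}

Write $\sigma=\sigma(\theta)$. A Taylor expansion of the cumulant generating function of the bounded variable $u^\T T$ gives
\[
\log\frac{dP_{h+t}}{dP_h}=t\sigma Z_n-\frac{t^2\sigma^2}2+o(1)\qquad\text{uniformly in }|t|\le H,
\]
where $Z_n$ converges uniformly in law under $P_h$ to a standard normal variable $Z$. Let $\phi$ be the normal density. For $\sqrt H\le h\le H-\sqrt H$, as $n\to\infty$ and then $H\to\infty$, $X_h$ thus converges uniformly in law to
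\[
\int_\real e^{t\sigma Z-t^2\sigma^2/2}\,dt=\frac1{\sigma\phi(Z)} .
\]
Choose $\lambda=1/\{\sigma\phi(q)\}$. The right side of \eqref{eq:np} then tends to $\E[\mathbf 1\{|Z|\le q\}/\{\sigma\phi(Z)\}]=2q/\sigma$. So the left side of \eqref{eq:pratt} is at least $2qV/\sigma(\theta)-o(1)$ in this iterated limit.

By Lemma~\ref{lem:prior}(iii), translation by $hu/\sqrt n$ changes $\Pi$ by at most $CH/(r\sqrt n)$ in total variation. Integrate \eqref{eq:pratt} with respect to $\Pi$, and use the boundedness of $L$ and Jensen's inequality. This gives
\[
\int\sqrt n\,\E_\theta|C_f|\,\Pi(d\theta)\ge2qV\Big\{\int\sigma^2(\theta)\,\Pi(d\theta)\Big\}^{-1/2}-o(1).
\]
By Lemma~\ref{lem:prior}(i), $\int\sigma^2d\Pi\le V+\delta_f$, where $\delta_f=(\Gamma_0\bar\Xi\Gamma_0)_{ff}$. Also $V(V+\delta_f)^{-1/2}\ge V^{1/2}-\delta_f$ and $\sum_f\delta_f\le Cd/(Rr^2)$. Sum over $f$. The omitted features in $\cF_1\cap\cF_\partial$ contribute at most $Cqd/R$ to $\sum_f2qV_f^{1/2}$. \qed

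\subsection{Proof of Theorem~\ref{thm:planes}}

Identify the eight letters with triples $(\sigma^1,\sigma^2,\sigma^3)\in\{\pm1\}^3$. An edge $\{v,w\}$ parallel to axis $a$ receives the energy $\beta\sum_{i\ne a}\sigma^i_v\sigma^i_w$. Up to an additive constant, the total energy is $\theta_0^\T T$ with $\|\theta_0\|_\infty\le C\beta$. For each $i$, the spins $\sigma^i$ in a plane perpendicular to axis $i$ form a two-dimensional Ising ferromagnet with zero field and free boundary. These $3L$ ferromagnets are independent.

If $\beta$ is a large absolute constant, then $\E\sigma^i_v\sigma^i_w\ge1/2$ for any two sites of such a plane. This is Peierls' argument. If the two spins differ, a contour of disagreeing edges separates them. A given contour of length $k$ occurs with probability at most $e^{-2\beta k}$. It passes within distance $O(k)$ of one of the two sites, so there are $O(k^23^k)$ candidates.

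Fix a site $v$ and let $X=\sigma_v^1\sigma_v^2\sigma_v^3$. It is centered and affine in $T$, so
\[
X=\sum_fa_f\psi_f^*,\qquad a_f=\Cov(X,T_f)\in[-1,1].
\]
Suppose that the support of $f$ misses the plane through $v$ perpendicular to axis $i$. Flipping all spins $\sigma^i$ in that plane preserves the law and $T_f$, and it reverses $X$. Hence $a_f=0$. A site or an edge that meets all three planes through $v$ contains $v$. So only the boundedly many features in $\cF_{\{v\}}$ contribute.

For each $i$, choose a site $v_i$ in the $i$th plane through $v$ at distance at least $(L-1)/2>L/4+1$ from $v$. Put $\varphi=\prod_i\sigma^i_{v_i}$. Then $\E X\varphi\ge1/8$. For $f\in\cF_{\{v\}}$, the function $\varphi$ depends only on $z_{-B(f)}$, so $\E\psi_f\varphi=0$. Therefore
\[
\frac18\le\sum_{f\in\cF_{\{v\}}}a_f\,\E(\psi_f^*-\psi_f)\varphi\le C\Big\{\sum_{f\in\cF_{\{v\}}}\E(\psi_f-\psi^*_f)^2\Big\}^{1/2}.
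\]
Square, sum over $v$, and use \eqref{eq:pyth} to obtain $\tr\Sigma-\tr I^{-1}\ge cd$. Since $\tr I^{-1}\le D/\kappa\le Cd$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:codes}}

\emph{Step 1: the model.} We use a standard fact about random biregular graphs \citep[Chapter~8]{ru}. There are $a>0$ and, for arbitrarily large $N$, simple bipartite graphs with $N$ variables of degree $3$ and $3N/5$ checks of degree $5$, in which every set $A$ of at most $aN$ variables has at least $7|A|/4$ neighbors. Counting edges shows that at least $2(7|A|/4)-3|A|=|A|/2$ checks then have exactly one neighbor in $A$.

The $d=8N/5$ vertices are the sites. The letter of variable $i$ consists of a bit $x_i$ and three idle bits. The letter of a check is one of the $16$ binary strings of even parity indexed by its five edges. In both cases the zero string is the letter $0$. An edge is \emph{mismatched} if the bit of the check on that edge differs from the bit of the variable. Define $\theta_0$ by letting the energy be $-\beta$ times the number of mismatches. Note that $D\le C_1N$ for an absolute $C_1$, and that $x=UT$ for a matrix $U$ with $UU^\T=8\,\Id$.

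We choose a small $\gamma\le a$, then a large $\beta$ and a small $r_0$, all absolute. Let $\theta\in\cN(\theta_0,r_0)$. The perturbation changes each energy by at most $r_0D$, and at least $2^{2N/5}$ vectors $x$ satisfy all parity checks. Hence $\beta$ and $r_0$ can be chosen so that
\begin{align}
\max_{x'}P_\theta(x=x')&\le e^{2r_0D}(1+15e^{-\beta})^{3N/5}2^{-2N/5}\le e^{-N/4},\label{eq:spread}\\
P_\theta(\text{more than $\gamma N/32$ mismatches})&\le16^de^{2r_0D-\beta\gamma N/32}\le e^{-N}.\label{eq:energy}
\end{align}

\emph{Step 2: $x$ fluctuates in many directions.} Since $\tr I\le C_1N$, the eigenvectors of $I$ with eigenvalue above $C_1/\gamma$ span a space $\mathcal V$ of dimension at most $\gamma N$. Let $Q$ be the orthogonal projection of $\real^N$ onto $\{w:U^\T w\perp\mathcal V\}$. Its kernel has dimension at most $\gamma N$. Put $\bar x=x-\E x$ and $F=QUI$. Then
\[
\|F\|\le\sqrt8\,C_1/\gamma,\qquad Q\bar x=F\psi^* .
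\]

We claim that $\E|Q\bar x|^2\ge\gamma N$ for large $N$. Otherwise $|Q\bar x|^2\le2\gamma N$ with probability at least $1/2$. The ball of radius $\sqrt N$ in the kernel of $Q$ has a $\sqrt{\gamma N}$-net of at most $(3/\sqrt\gamma)^{\gamma N}$ points. So with probability at least $1/2$, $\bar x$ is within $\sqrt{3\gamma N}$ of a net point. Two binary vectors associated with the same net point differ in at most $12\gamma N$ coordinates. For small $\gamma$ this leaves at most $e^{N/8}$ values of $x$, which contradicts \eqref{eq:spread}.

\emph{Step 3: $x$ is close to a slowly varying function.} Let $z(t)$ be the stationary heat-bath Glauber dynamics for $P_\theta$, with rate one at each site. Fix $t>0$. By \eqref{eq:energy}, with probability at least $1-(1+dt)e^{-N}$, there are at most $\gamma N/32$ mismatches throughout $[0,t]$.

On this event, let $A_s$ be the set of variables on which $x(s)$ and $x(0)$ differ. A check with exactly one neighbor in $A_s$ has a mismatch at time $0$ or at time $s$. So $|A_s|\le aN$ implies $|A_s|\le\gamma N/8$. Since $|A_s|$ starts at zero and moves by unit steps, $|A_t|\le\gamma N/8$ for large $N$.

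Put $\varphi(z)=\E\{x(t)\mid z(0)=z\}\in[0,1]^N$. For large $N$, Jensen's inequality gives $\E|x-\varphi|^2\le\gamma N/4$. With Step 2 and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:corr}
\E\langle F\psi^*,\varphi\rangle=\E|Q\bar x|^2+\E\langle Q\bar x,\varphi-x\rangle\ge\gamma N/2 .
\end{equation}
By the spectral theorem for the generator, each coordinate of $\varphi$ satisfies
\begin{equation}\label{eq:dirichlet}
\sum_{j=1}^d\E\Var(\varphi_i\mid z_{-j})\le\sup_{\lambda\ge0}\lambda e^{-2\lambda t}\le1/t .
\end{equation}

\emph{Step 4: block estimators ignore $\varphi$.} Let $C_b$ denote constants that depend only on the range $b$. The conditional law of a block has density between $1/C_b$ and $C_b$ with respect to the uniform product measure. The Efron--Stein inequality for that measure gives
\[
\E\Var(\varphi_i\mid z_{-B(f)})\le C_b\sum_{j\in B(f)}\E\Var(\varphi_i\mid z_{-j}).
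\]
Each site lies in $B(f)$ for at most $C_b$ features, and $\E(\psi_f\mid z_{-B(f)})=0$. By \eqref{eq:dirichlet},
\[
\|\E\varphi\psi^\T\|_F^2\le\sum_{i,f}V_f\,\E\Var(\varphi_i\mid z_{-B(f)})\le C_bN/t .
\]
Hence $|\E\langle F\psi,\varphi\rangle|\le\sqrt N\,\|F\|\,(C_bN/t)^{1/2}\le\gamma N/4$ once $t$ is large in terms of $b$. Fix such a $t$ and take $N$ large. Subtracting from \eqref{eq:corr} and using \eqref{eq:pyth}, we obtain
\[
\gamma N/4\le\E\langle F(\psi^*-\psi),\varphi\rangle\le\sqrt N\,\|F\|\,(\tr\Sigma-\tr I^{-1})^{1/2}.
\]
Thus $\tr\Sigma-\tr I^{-1}\ge cN$, with $c$ independent of $b$. Since $\tr I^{-1}\le D/\kappa$, the theorem follows. \qed

\end{document}
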